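# Exact Regulation with Random Features: A Rank Condition for Control-Affine Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that learn the derivative of a Lyapunov function are usually guaranteed to reach only a neighborhood of their target. We ask whether the choice between the Affine Dot Product (ADP) and Affine Dense (AD) models of Kazemian et al. (2024) decides if they reach the target itself. We study a certainty-equivalent controller that is warm started and then retrained on its own trajectory, without exploration. For kernels that do not vanish at the equilibrium, we prove that it regulates exactly if and only if the matrix defining the kernel has rank one there. AD models have rank one. Hence finitely many AD random features drive the state to zero, although drift and actuation are unknown and the true function need not lie in their span. ADP models have full rank, as do all universal kernels. For half of all small model errors, of size $\epsilon$, these hold the state at an explicit offset for a time $e^{c/\epsilon}$. In some cases the offset is permanent.

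## 1 Introduction

A control Lyapunov function $C$ reduces stabilization to one inequality on $\dot C$, which is affine in the input. When the dynamics are unknown, $\dot C$ can be fitted to data and the inequality enforced by a quadratic program (Taylor et al., 2019a). This is delicate near the target. The effect of the input on $\dot C$ vanishes there, while the regression error does not. The usual guarantee is therefore convergence to a neighborhood whose size depends on that error (Taylor et al., 2019b).

Kazemian et al. (2024) give two families of random features (RF) for this task. One approximates the ADP kernel of Castañeda et al. (2021), and the other approximates a new AD kernel. Their controller is warm started, is retrained on its own trajectories, and uses a slack penalty that grows linearly in time. The two families perform similarly in their simulations. We ask whether such a controller converges to the target, and whether the answer depends on the family.

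The closest convergence results concern other settings. Boffi et al. (2022) assume known actuation, and obtain convergence to zero with an exact kernel but only to a ball with random features. Umlauft and Hirche (2020) prove asymptotic stability for single-input systems in canonical form, using feedback linearization and an event-triggered Gaussian process (GP). Castañeda et al. (2022) keep an ADP safety constraint feasible by deliberate exploration. They assume that the certificate's input gain never vanishes, which fails at the minimum of a Lyapunov function.

We show that the answer is decided by the rank of one matrix (Section 3). A system at rest reveals the drift term of $\dot C$ but says nothing about its input gain. An AD model ties the two together at the origin, so resting data correct both. An ADP model keeps its gain error, and the controller stops where the *learned* gain is zero. The results cover multi-input nonlinear systems with unknown actuation and bounded inputs. Section 4 applies them to a double pendulum.

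Several ideas come from adaptive control. Regulation without identification goes back to Åström and Wittenmark (1973), and self-confirming estimates to Borkar and Varaiya (1979). Bounding the state by the prediction error follows Hespanha and Morse (1999), and exact regulation despite unmodelled dynamics appears in Taylor et al. (1989). Rank conditions also govern the disturbance models of offset-free predictive control (Pannocchia and Rawlings, 2003).

## 2 Problem Setting and Preliminaries

Consider $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$. The input lies in a compact convex set $\mathcal U\subset\mathbb R^m$ that has $0$ in its interior. We are given a certificate $C$ and a baseline feedback $u_d$. Write
$$h(x,u)=\nabla C(x)^\top(f(x)+g(x)u)=a(x)+b(x)^\top u .$$
The following assumption holds throughout.

**Assumption 1.** The functions $f,g,C,u_d$ are smooth, $f(0)=0$, $u_d(0)=0$, and $B=g(0)$ has rank $m$. The certificate is positive definite, with $P=\nabla^2C(0)\succ0$. For some $\alpha,\bar C>0$, the set $\mathcal X_0=\{C\le\bar C\}$ is compact and
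$$\min_{u\in\mathcal U}h(x,u)\le-\alpha C(x)\qquad(x\in\mathcal X_0).$$

Let $A$ be the Jacobian of $f$ at $0$, and let $\mathcal X$ be a closed ball with $\mathcal X_0$ in its interior.

### 2.1 Control-Affine Kernels

We write a control-affine function as $w(x,u)=w^a(x)+w^b(x)^\top u$. Its *channels* are the $m+1$ components of $(w^b,w^a)$, and $\|w\|_{\mathcal C^2}$ is their $\mathcal C^2(\mathcal X)$ norm. With $s=(x,u)$ and $y=[u^\top\ 1]^\top$, a control-affine kernel has the form $y^\top K(x,x')y'$.

Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS) on $\mathcal X\times\mathcal U$, with $w(s)=\langle w,\varphi_s\rangle$. We assume that $\|w\|_{\mathcal C^2}\le\kappa\|w\|$ on $\mathcal H$, so $\varphi_s$ is bounded and Lipschitz in $s$.

For the examples, let $k_1,\dots,k_{m+1}$ be real shift-invariant kernels with $k_i(0)=1$, whose spectral densities have finite fourth moments. Let $\psi_i(x)\in\mathbb R^D$ be independent random Fourier bases for them, made of the pairs $\sqrt{2/D}\,(\sin\vartheta_{ij}^\top x,\ \cos\vartheta_{ij}^\top x)$.

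**Example 1 (ADP).** The ADP kernel has $K(x,x')=\operatorname{diag}(k_i(x-x'))$. Its RF version has $K(x,x')=\operatorname{diag}(\psi_i(x)^\top\psi_i(x'))$.

**Example 2 (AD).** The AD kernel has the same diagonal, and $K_{ij}(x,x')=k_i(x)k_j(x')$ for $i\ne j$. Its RF version uses the basis $\sum_iy_i\psi_i(x)$, so $K_{ij}(x,x')=\psi_i(x)^\top\psi_j(x')$.

### 2.2 Certainty-Equivalent Control with Retraining

A smooth nominal model gives $\tilde h=\nabla C^\top(\tilde f+\tilde gu)$, and we learn the residual $z=h-\tilde h$. Note that $z(0,u)=0$. Given warm-start points $s^1,\dots,s^N$, the model at time $t$ is $\hat h_t=\tilde h+w_t$, where $w_t\in\mathcal H$ minimizes
$$\mathcal L_t(w)=\lambda\|w\|^2+\sum_{i=1}^N(w-z)(s^i)^2+\int_0^t(w-z)(s_\tau)^2\,d\tau .$$
Here $\lambda>0$ is fixed and $s_\tau=(x_\tau,u_\tau)$. The input is
$$u_t=\arg\min_{u\in\mathcal U}\ |u-u_d(x_t)|^2+p_t\big(\hat h_t(x_t,u)+\alpha C(x_t)\big)_+^2,\qquad p_t=p_0(1+t).\tag{CE}$$
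After rescaling $u_d$ and $p_0$, this is the controller of Kazemian et al. (2024), with a quadratic slack cost, bounded inputs, and continuous retraining in place of episodes.

Define the model error $e_t=w_t-z=\hat h_t-h$ and the prediction error $\eta_t=e_t(s_t)$. The normal equations give
$$\dot w_t=-\Gamma_t^{-1}\varphi_{s_t}\eta_t,\qquad \Gamma_t=\lambda I+\sum_i\varphi_{s^i}\otimes\varphi_{s^i}+\int_0^t\varphi_{s_\tau}\otimes\varphi_{s_\tau}\,d\tau.\tag{1}$$
Since (CE) is strongly convex, the closed loop is a locally Lipschitz differential equation in $(x,w,\Gamma)$.

**Definition 1 (Accurate warm start).** The warm start is *$\epsilon$-accurate* if there is $w_\star\in\mathcal H$ such that

- $\mathcal L_0(w_\star)-\mathcal L_0(w_0)\le\epsilon^2$ and $\|w_\star-z\|_{\mathcal C^2}\le\epsilon$;
- the channels of $w_\star-z$ and their first derivatives vanish at $0$.

This does not require $z\in\mathcal H$. Theorem 2 shows that finitely many samples and features can achieve it.

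**Definition 2 (Exact regulation).** A kernel *regulates exactly* if there are $\epsilon_0,p_\star,L>0$ with the following property. For every nominal model with an $\epsilon_0$-accurate warm start, every $p_0\ge p_\star$ and every $x_0\in\mathcal X_0$, the state stays in $\mathcal X_0$ and
$$x_t\to0,\qquad\int_0^\infty|x_t|^4\,dt\le L .$$

## 3 A Rank Condition for Exact Regulation

We first isolate the property that separates the two examples. We then show that it is sufficient for exact regulation, and finally that it is necessary. All proofs are in Appendix A.

### 3.1 Anchored Kernels

**Definition 3 (Anchored kernel).** A kernel is *anchored* if, for some $\ell$, every $w\in\mathcal H$ satisfies $|w^b(0)|\le\ell\,|w^a(0)|$.

The vectors $(w^b(0),w^a(0))$ fill the range of $K(0,0)$. So when $\varphi_0\ne0$, a kernel is anchored exactly if $K(0,0)$ has rank one.

Both ADP models have $K(0,0)=I$. Both AD models have $K(0,0)=\mathbf 1\mathbf 1^\top$. For AD features this holds for every draw, because $\psi_i(0)$ is the same unit vector for all $i$. The tie at the origin is the only difference between the two kernel spaces.

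**Proposition 1 (AD space).** The RKHS of the AD kernel consists of those functions in the RKHS of the ADP kernel whose channels all take the same value at $0$.

Thus the AD kernel glues the $k_i$ together at one point, as in the Markov product of Bożejko (1989). Nothing is lost when learning $z$, whose channels are all zero there.

### 3.2 Convergence Guarantees

The main step bounds the state by the prediction error along its own trajectory. It does not depend on how the model is fitted.

**Lemma 1 (Prediction error bounds the state).** For every $\ell$ there are $\delta,p_\star,L>0$ with the following property. Run (CE) on $[0,T]$ from $x_0\in\mathcal X_0$ with penalty $p_0(1+t_0+t)$, where $p_0\ge p_\star$ and $t_0\ge0$. Suppose that the model error is continuously differentiable in $t$ and satisfies
$$\|e_t\|_{\mathcal C^2}\le\delta,\qquad|e_t^b(0)|\le\ell|e_t^a(0)|,\qquad\|\dot e_t\|_{\mathcal C^2}\le\ell|\eta_t|.$$
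Then $x_t\in\mathcal X_0$ on $[0,T]$, and
$$\int_0^T|x_t|^4\,dt\le L\Big(1+\int_0^T\eta_t^2\,dt\Big).$$

Near the origin the learned constraint can be infeasible, and the input can jump to saturation. We show that the input is nevertheless small on average. The prediction error then measures $e_t^a(0)$, and anchoring bounds the gain error.

**Theorem 1 (Sufficiency).** Every anchored kernel regulates exactly. The constants in Definition 2 depend on the kernel only through $\kappa$ and $\ell$.

Misspecification is harmless because its square is $O(\epsilon^2|x|^4)$, and Lemma 1 controls the integral of $|x|^4$. This lets us pass to finite bases.

**Theorem 2 (AD kernel and AD features).** Suppose that the $i$th channel of $z$ lies in the RKHS of $k_i$, and that $s^1,s^2,\dots$ is dense in $\mathcal X\times\mathcal U$. There are $N_0,p_\star,L$ such that the following holds for each $N\ge N_0$.

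1. With the AD kernel, $x_t\to0$ and $\int_0^\infty|x_t|^4dt\le L$ for all $x_0\in\mathcal X_0$ and $p_0\ge p_\star$.
2. For almost every sequence of frequencies, the same is true with AD random features of every sufficiently large even dimension $D$.

Both $N$ and $D$ stay fixed while the state converges to zero.

Lemma 1 also covers noisy labels and occasional retraining. Suppose that we observe $dZ_t=z(s_t)\,dt+\varsigma\,d\mathsf B_t$, with $\mathsf B$ a Brownian motion. Suppose also that a warm start has located $z$ in a closed ball $\mathcal W\subset\mathcal H$ with center $w_0$. Take $N=0$ in (1) and set $\gamma_t=\log\det(\Gamma_t/\lambda)$. Each time $\gamma_t$ reaches a new integer, compute the ridge estimate
$$w_0+\Gamma_t^{-1}\int_0^t\varphi_{s_\tau}\big(dZ_\tau-w_0(s_\tau)\,d\tau\big)$$
and project it onto $\mathcal W$ in the $\Gamma_t$ norm. Keep the model fixed between these times.

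**Proposition 2 (Noisy labels).** Let the kernel be anchored. If the radius of $\mathcal W$ is small enough and $p_0$ is large enough, then with probability at least $1-\delta_0$,
$$\int_0^T|x_t|^4\,dt\le L(1+\gamma_T)\big(1+\gamma_T+\log(1/\delta_0)\big)\quad\text{for all }T.$$
The constant $L$ does not depend on $T$, $\delta_0$ or $x_0\in\mathcal X_0$.

### 3.3 Offsets without Anchoring

We return to exact labels. Fix a kernel with $\varphi_0\neq0$ and the warm-start points, and let the residual be $z=\epsilon\bar z$. By linearity, $e_0=\epsilon\bar e$ for a fixed function $\bar e$.

Define $\Sigma$ by $y^\top\Sigma y'=\langle\varphi_{(0,u)},\Gamma_0^{-1}\varphi_{(0,u')}\rangle$. Up to a factor $\lambda$, it is the GP posterior covariance of the channels at the origin. The gain error that survives unlimited data at rest is
$$d=\bar e^b(0)-\frac{\Sigma_{ba}}{\Sigma_{aa}}\,\bar e^a(0).$$
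Let $(\xi,\upsilon)$ solve
$$A\xi+B\upsilon=0,\qquad B^\top P\xi=-d.\tag{2}$$
This system is invertible (Appendix A.2), so $\xi\ne0$ whenever $d\ne0$.

**Theorem 3 (Offset).** Suppose that $\bar e^a(0)>0$ and $d\ne0$. There are $c,L>0$ such that, for all small $\epsilon$, all $p_0\ge\epsilon^{-3}$ and all $|x_0|\le\epsilon$,
$$|x_t-\epsilon\xi|\le L\epsilon\Big(\frac1{1+t}+\epsilon\log(2+t)\Big),\qquad0\le t\le e^{c/\epsilon}.$$
In particular, $|x_t|\ge\epsilon|\xi|/2$ from a time independent of $\epsilon$ until $e^{c/\epsilon}$.

The theorem includes $x_0=0$: the controller moves a system that is already at its target.

For a rank-one kernel, $d$ is always zero. At higher rank the hypothesis is common. Suppose that the vectors $K(0,x^i)y^i$ span the range of $K(0,0)$. By the representer theorem, the linear map from the $N$ labels to $(\bar e^b(0),\bar e^a(0))$ is then onto that range. The hypothesis therefore holds on an open half-space of label vectors, apart from a proper subspace. The sign condition cannot be dropped, since the state stays at $x_0=0$ when $\bar e^a(0)<0$.

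With a baseline that compensates the drift, the offset can last forever. Let $g^+$ denote the pseudoinverse.

**Proposition 3 (Permanent offset).** Suppose that $\varphi_0\ne0$, $\operatorname{rank}K(0,0)\ge2$, and $u_d=-g^+f$ near $0$. For every $\epsilon>0$ there are a nominal model, an $\epsilon$-accurate warm start and $x_0\in\mathcal X_0\setminus\{0\}$ such that $x_t=x_0$ for all $t$ and all $p_0$.

**Corollary 1 (Rank condition).** For every plant and baseline satisfying Assumption 1, a kernel with $\varphi_0\ne0$ regulates exactly if and only if $\operatorname{rank}K(0,0)=1$.

A kernel whose RKHS is uniformly dense in the continuous control-affine functions has $K(0,0)$ of full rank. Hence no universal kernel regulates exactly.

## 4 Case Study: The Double Pendulum

**Background.** The pendulum of Kazemian et al. (2024) has state $x=(q,\dot q)$, inertia matrix $\mathbf M(q)$, and a torque at each joint. Their certificate and rate are
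$$C=12|q|^2+6.32\,q^\top\dot q+4.04|\dot q|^2,\qquad\alpha=0.725 .$$
With $\varrho=3.16/4.04$, the input gain is $b=8.08\,\mathbf M(q)^{-1}(\dot q+\varrho q)$. On $\{b=0\}$ we have $\dot C=-2\varrho C$, and $2\varrho>\alpha$. Completing the square shows that the smooth feedback producing $\ddot q=-\Lambda(\dot q+\varrho q)$ gives $\dot C\le-\alpha C$ for large $\Lambda$. So Assumption 1 holds on any sublevel set when the torque limits are large enough.

**Closed-loop behavior.** After an accurate warm start, both AD models bring the pendulum exactly upright. Under the hypotheses of Theorem 3, both ADP models leave it leaning. For unit masses and lengths, (2) gives the leading term
$$\dot q=0,\qquad q=-\frac{\epsilon}{6.32}\begin{bmatrix}5&2\\2&1\end{bmatrix}d .$$
A larger slack penalty does not change this term. The offset adds only $O(\epsilon^2)$ to $C$, so it is compatible with the similar Lyapunov curves reported for the four models.

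**Choosing a model.** ADP features become anchored if $\psi_i(x)$ is replaced by $\psi_i(x)-\psi_i(0)$ in the $m$ input channels. AD features are anchored as they stand, provided that the target is the coordinate origin. The same tie makes them unsuitable for uniformly approximating the dynamics themselves, since an AD model with $\hat f(0)=0$ must have $\hat g(0)=0$.

## 5 Conclusion

The off-diagonal part of the AD kernel arises from sharing weights across channels. It also removes the steady-state error of a learned certificate controller, and the rank of $K(0,0)$ identifies all kernels with $\varphi_0\neq0$ that do so.

Some questions remain. We have not quantified the sample size and feature dimension in Theorem 2. We do not know whether the offset in Theorem 3 persists beyond exponential time. It would also be useful to treat labels obtained by finite differences at a fixed sampling rate.

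## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.
- K. J. Åström and B. Wittenmark. On self tuning regulators. *Automatica*, 9, 1973.
- N. M. Boffi, S. Tu, and J.-J. E. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. *JMLR*, 23, 2022.
- V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Trans. Automat. Control*, 24, 1979.
- M. Bożejko. Positive-definite kernels, length functions on groups and a noncommutative von Neumann inequality. *Studia Math.*, 95, 1989.
- F. Castañeda, J. J. Choi, B. Zhang, C. J. Tomlin, and K. Sreenath. Gaussian process-based min-norm stabilizing controller for control-affine systems with uncertain input effects and dynamics. *ACC*, 2021.
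- F. Castañeda, J. J. Choi, W. Jung, B. Zhang, C. J. Tomlin, and K. Sreenath. Probabilistic safe online learning with control barrier functions. arXiv:2208.10733, 2022.
- G. C. Goodwin and K. S. Sin. *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.
- J. P. Hespanha and A. S. Morse. Certainty equivalence implies detectability. *Systems Control Lett.*, 36, 1999.
- K. Kazemian, Y. Sattar, and S. Dean. Random features approximation for control-affine systems. arXiv:2406.06514, 2024.
- G. Pannocchia and J. B. Rawlings. Disturbance models for offset-free model-predictive control. *AIChE J.*, 49, 2003.
- A. J. Taylor, V. D. Dorobantu, H. M. Le, Y. Yue, and A. D. Ames. Episodic learning with control Lyapunov functions for uncertain robotic systems. *IROS*, 2019a.
- A. J. Taylor, V. D. Dorobantu, M. Krishnamoorthy, H. M. Le, Y. Yue, and A. D. Ames. A control Lyapunov perspective on episodic learning via projection to state stability. *CDC*, 2019b.
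- D. G. Taylor, P. V. Kokotović, R. Marino, and I. Kanellakopoulos. Adaptive regulation of nonlinear systems with unmodeled dynamics. *IEEE Trans. Automat. Control*, 34, 1989.
- J. Umlauft and S. Hirche. Feedback linearization based on Gaussian processes with event-triggered online learning. *IEEE Trans. Automat. Control*, 65, 2020.
- V. I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.

## Appendix A. Omitted Proofs

Constants in $O(\cdot)$ and $\lesssim$ depend only on the fixed data of the statement being proved, unless indicated otherwise. They never depend on time or on $p_0$. Differential inequalities hold almost everywhere.

### A.1 Proof of Proposition 1

Let $\mathbf k=(k_1,\dots,k_{m+1})^\top$. As observed by Kazemian et al. (2024),
$$K(x,x')=\operatorname{diag}\big(k_i(x-x')-k_i(x)k_i(x')\big)+\mathbf k(x)\mathbf k(x')^\top .$$
Since $k_i(0)=1$, the $i$th entry of the first term is the kernel of the subspace $\{w(0)=0\}$ of the RKHS of $k_i$. The second term is the kernel of the line spanned by $\mathbf k$, and $\mathbf k(0)=\mathbf 1$. The RKHS of a sum of kernels is the sum of their spaces (Aronszajn, 1950). ∎

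### A.2 Estimates Near the Origin

Choose linear coordinates in which $P=I$. Let $\Pi$ be the orthogonal projection onto $\ker B^\top$, and let $G=B^\top B$. Then
$$C=\tfrac12|x|^2+O(|x|^3),\qquad a=x^\top Ax+O(|x|^3),\qquad b=B^\top x+O(|x|^2).$$
Near $0$, the set $\{b=0\}$ is a manifold tangent to $\ker B^\top$, and $a\le-\alpha C$ on it. Therefore
$$\zeta^\top A\zeta\le-\tfrac\alpha2|\zeta|^2\qquad(\zeta\in\ker B^\top).\tag{3}$$
A solution of (2) with $d=0$ has $\xi\in\ker B^\top$ and $\xi^\top A\xi=0$. Thus $\xi=0$ and $\upsilon=0$, which shows that (2) is invertible.

Along the closed loop, put
$$v=u-u_d(x),\qquad\beta=\hat h_t^b(x),\qquad r=\hat h_t(x,u_d(x))+\alpha C(x).$$
Then $v$ minimizes $|v|^2+p(r+\beta^\top v)_+^2$ over $\mathcal U-u_d(x)$. For small $x$, this set contains a ball of fixed radius $R$ about $0$. The unconstrained minimizer and its slack are
$$v^\circ=-\frac{p\,r_+\beta}{1+p|\beta|^2},\qquad(r+\beta^\top v^\circ)_+=\frac{r_+}{1+p|\beta|^2}.\tag{4}$$
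If $|v^\circ|\le R$ then $v=v^\circ$. Otherwise $|v|\ge R$.

If $\beta=0$ then $v=0$. If $\beta\neq0$, the vector $v'=-\min(|v|,R)\beta/|\beta|$ is feasible and no longer than $v$. Uniqueness of the minimizer gives $\beta^\top v\le\beta^\top v'\le-c|\beta||v|$, where we used that $v$ is bounded.

Now suppose that $|x|\le\rho$ and $\|e_t\|_{\mathcal C^2}\le\rho$. Differentiation gives
$$\dot\beta=(G+O(\rho))v+O(|x|+\|\dot e_t\|_{\mathcal C^2}).$$
For small $\rho$, the quantity $\nu=(\beta^\top G^{-1}\beta)^{1/2}$ therefore satisfies
$$\dot\nu\le-c|v|+O(|x|+\|\dot e_t\|_{\mathcal C^2}).\tag{5}$$
This also holds on $\{\nu=0\}$, where $v=0$ and $\dot\nu=0$ almost everywhere. It is a reaching condition of the kind used in sliding-mode control (Utkin, 1992).

### A.3 Proof of Lemma 1

We choose a small $\rho$, and then $\delta\le\rho$ and $1/p_\star$ small in terms of $\rho$. Implied constants do not depend on these choices.

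*Step 1: entering a neighborhood.* Compare the cost in (CE) with that of an input supplied by Assumption 1. The slack is then $O(\delta+p_0^{-1/2})$, so
$$\dot C\le-\alpha C+O(\delta+p_0^{-1/2})\quad\text{on }\mathcal X_0 .$$
Hence $\mathcal X_0$ is invariant, and $|x_t|\le\rho$ after a time depending only on $\rho$. That initial period adds a constant to $\int|x|^4$. We shift time and assume that $|x_t|\le\rho$ throughout.

*Step 2: the input is small on average.* Both $\nu$ and $\|\dot e_t\|_{\mathcal C^2}$ are $O(\rho)$. Integrating (5) gives
$$\int_\tau^t|u|\lesssim\rho\,(1+t-\tau).\tag{6}$$

*Step 3: the error at the origin.* Let $\omega_t=|e_t^a(0)|$. Since $\eta_\tau=e_\tau^a(0)+e_\tau^b(0)^\top u_\tau+O(\delta|x_\tau|)$, anchoring gives
$$\omega_\tau\le|\eta_\tau|+\ell\,\omega_\tau|u_\tau|+O(\delta|x_\tau|).$$
For $t\ge1$ and $\tau\in[t-1,t]$ we have $|\omega_\tau-\omega_t|\lesssim\int_{t-1}^t|\eta|$. Integrate over this interval. By (6), the resulting term $\ell\omega_t\int|u|$ is $O(\rho)\omega_t$ and can be absorbed. Thus
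$$\omega_t\lesssim\int_{t-1}^t(|\eta|+\delta|x|).$$
As $\eta$ and $\omega$ are bounded, Jensen's inequality gives
$$\int_0^T\omega^4\lesssim1+\int_0^T\eta^2+\delta^4\int_0^T|x|^4.\tag{7}$$

*Step 4: the state.* Let $\zeta=\Pi x$. By (3), there is a fixed $\theta>0$ such that $\zeta^\top Ax\le-\frac\alpha4|\zeta|^2$ whenever $|x-\zeta|^2\le2\theta|\zeta|^2$. Define
$$W=\max\big\{C(x),\ \tfrac{1+\theta}2|\zeta|^2\big\},\qquad\chi=\omega^2+p^{-2/3}.$$
Then $W\asymp|x|^2$. Almost everywhere, $\dot W$ is the derivative of a term attaining the maximum.

Suppose that the second term attains it. For small $\rho$ this forces $|x-\zeta|^2\le2\theta|\zeta|^2$. Since $\zeta^\top B=0$, we have $\zeta^\top\dot x=\zeta^\top Ax+O(|x|^3+|x|^2|u|)$. Therefore
$$\dot W\le\big(-\alpha/2+O(\rho+|u|)\big)W.$$

Suppose instead that the first term attains it, and that $W>M^2\chi$ for a large fixed $M$. Then $|x-\zeta|\gtrsim|x|$, so $|b(x)|\gtrsim|x|$. Also $\omega\lesssim|x|/M$. It follows that
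$$|\beta|\ge|b(x)|-\ell\omega-O(\delta|x|)\gtrsim|x|,\qquad r_+\lesssim(M^{-1}+\rho)|x|.$$
Hence $|v^\circ|\le r_+/|\beta|\le R$. By (4), the slack is at most $R/(p|\beta|)\lesssim|x|^2/M^3$. For large $M$ we obtain $\dot W\le-\alpha W/2+|\eta|$.

Now let $Y=(W-M^2\chi)_+$. We have $|\dot\chi|\lesssim|\eta|+\chi$, and $u$ is bounded. The two cases give
$$\dot Y\le\big(-\alpha/2+O(\rho+|u|)\big)Y+O(|\eta|+\chi).$$
By (6) and Grönwall's inequality, for small $\rho$,
$$Y_t\lesssim e^{-\alpha t/4}+\int_0^te^{-\alpha(t-\tau)/4}(|\eta_\tau|+\chi_\tau)\,d\tau .$$
Apply Young's convolution inequality, and use $|x|^2\lesssim Y+\chi$ and $\int_0^\infty p^{-4/3}\lesssim1$. This gives
$$\int_0^T|x|^4\lesssim1+\int_0^T\eta^2+\int_0^T\omega^4 .$$
Insert (7) and absorb the term with $\delta^4$. ∎

### A.4 Proof of Theorem 1

Take an $\epsilon$-accurate warm start and let $\Delta=w_\star-z$. Taylor's theorem gives $|\Delta(x,u)|\lesssim\epsilon|x|^2$. Define
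$$V_t=\mathcal L_t(w_\star)-\mathcal L_t(w_t)=\langle w_t-w_\star,\Gamma_t(w_t-w_\star)\rangle .$$
Equation (1) yields $\dot V_t=\Delta(s_t)^2-\eta_t^2$, a form of the usual least-squares identity (Goodwin and Sin, 1984).

We have $e_t=(w_t-w_\star)+\Delta$ and $\Delta(0,\cdot)=0$. Together with (1), this verifies the last two hypotheses of Lemma 1, after enlarging $\ell$ in terms of $\kappa$ and $\lambda$. Moreover,
$$\|e_t\|_{\mathcal C^2}\le\kappa\sqrt{V_t/\lambda}+\epsilon .$$
On any interval $[0,T]$ where $\|e_t\|_{\mathcal C^2}\le\delta$, the lemma gives
$$V_T+\int_0^T\eta^2\le\epsilon^2+O(\epsilon^2)\int_0^T|x|^4\lesssim\epsilon^2\Big(1+\int_0^T\eta^2\Big).$$
For small $\epsilon$, both $V_T$ and $\int_0^T\eta^2$ are therefore $O(\epsilon^2)$, and $\|e_T\|_{\mathcal C^2}\le\delta/2$.

By continuity these bounds hold as long as the solution exists. They keep $x_t$ in $\mathcal X_0$ and $w_t$ bounded, so it exists for all time. Lemma 1 now bounds $\int_0^\infty|x|^4$. Since $\dot x$ is bounded, $x_t\to0$. ∎

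### A.5 Proof of Theorem 2

Let $\psi(s;\vartheta)=\sum_iy_i(\sin\vartheta_i^\top x,\cos\vartheta_i^\top x)^\top$, where the $\vartheta_i$ are independent draws from the spectral densities. The AD kernel is $\mathbb E[\psi(s;\vartheta)^\top\psi(s';\vartheta)]$. Its RF version replaces $\mathbb E$ by the average $\mathbb E_D$ over $D/2$ samples. Call the two spaces $\mathcal H$ and $\mathcal H_D$.

The moment assumption gives $\mathbb E\|\psi\|_{\mathcal C^2}^2<\infty$. By Cauchy–Schwarz and the law of large numbers, one deterministic $\kappa$ serves for $\mathcal H$ and, almost surely, for $\mathcal H_D$ with all large $D$. All these kernels are anchored with $\ell=\sqrt m$. Theorem 1 thus provides common constants $\epsilon_0,p_\star,L$, and it remains to check accuracy.

*The kernel.* Proposition 1 gives $z\in\mathcal H$, so take $w_\star=z$. The function $q_N=z-w_0=\lambda\Gamma_0^{-1}z$ has $\|q_N\|\le\|z\|$, and
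$$V_0=\lambda\|q_N\|^2+\sum_{i\le N}q_N(s^i)^2=\lambda\langle z,q_N\rangle .$$
Any weak limit point $q$ therefore satisfies $\sum_{i=1}^\infty q(s^i)^2<\infty$. Every nonempty open subset of $\mathcal X\times\mathcal U$ contains infinitely many $s^i$, so $q=0$ by continuity. Hence $V_0\to0$. Choose $N_0$ so that $V_0\le\epsilon_0^2/2$ for $N\ge N_0$.

*The features.* Fix such an $N$. The space $\mathcal H$ consists of the functions $w=\mathbb E[c_w^\top\psi]$ with $c_w(\vartheta)$ square integrable, and $c_w$ can be chosen so that $\mathbb E|c_w|^2=\|w\|^2$. Put $w^D=\mathbb E_D[c_w^\top\psi]\in\mathcal H_D$. The strong law in the separable Banach space $\mathcal C^2$ gives, almost surely,
$$\|w^D-w\|_{\mathcal C^2}\to0,\qquad\limsup_D\|w^D\|_{\mathcal H_D}\le\|w\| .$$

Let $j(w)$ list the values and first derivatives of the channels at $0$. A linear functional that annihilates $j(\mathcal H)$ annihilates both components of $j(\psi)$ almost surely. Thus $j(\mathcal H_D)\subseteq j(\mathcal H)$.

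Choose $\sigma_1,\dots,\sigma_l\in\mathcal H$ whose images under $j$ form a basis of $j(\mathcal H)$. For large $D$, the $j(\sigma_i^D)$ also form a basis. Hence there are coefficients $t_i^D\to0$ such that $w_\star^D=z^D+\sum_it_i^D\sigma_i^D$ satisfies $j(w_\star^D)=j(z)$.

Then $w_\star^D\to z$ in $\mathcal C^2$, and the RF objective satisfies $\limsup_D\mathcal L_0^D(w_\star^D)\le\mathcal L_0(z)$. The minimum of the objective is $\lambda\mathbf z^\top(\mathbf K+\lambda I)^{-1}\mathbf z$, where $\mathbf z$ holds the labels and $\mathbf K$ is the Gram matrix. The Gram matrices converge, so the minima do too. The RF warm start is therefore $\epsilon_0$-accurate for all large $D$. ∎

### A.6 Proof of Proposition 2

We use the mixture and rare-switching arguments of Abbasi-Yadkori et al. (2011). Let $S_t=\int_0^t\varphi_{s_\tau}d\mathsf B_\tau$. Average the martingale
$$\exp\Big(\langle w,S_t\rangle-\tfrac12\int_0^tw(s_\tau)^2d\tau\Big)$$
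over $w\sim\mathcal N(0,I/\lambda)$ on increasing finite-dimensional subspaces of $\mathcal H$. By Fatou's lemma, the limit $\exp(\frac12\|S_t\|^2_{\Gamma_t^{-1}}-\frac12\gamma_t)$ is a supermartingale. Ville's inequality gives $\|S_t\|_{\Gamma_t^{-1}}^2\le\gamma_t+2\log(1/\delta_0)$ for all $t$, with probability at least $1-\delta_0$.

The ridge error is $\Gamma_t^{-1}(\lambda(w_0-z)+\varsigma S_t)$, and projection does not increase its $\Gamma_t$ norm. So at time $0$ and at each retraining time $\tau\le T$,
$$\|e_\tau\|_{\Gamma_\tau}^2\lesssim E:=1+\gamma_T+\log(1/\delta_0).$$
Until the next retraining, $\Gamma_t\preceq\exp(\gamma_t-\gamma_\tau)\Gamma_\tau\preceq3\Gamma_\tau$. Hence $\eta_t^2\lesssim E\|\varphi_{s_t}\|_{\Gamma_t^{-1}}^2=E\dot\gamma_t$.

On each of these at most $1+\gamma_T$ intervals, the error is a fixed element of $\mathcal H$ with norm at most the diameter of $\mathcal W$. Apply Lemma 1 on each interval and sum. ∎

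### A.7 Proof of Theorem 3

Write $\langle t\rangle=1+t$. For $e$ small in $\mathcal C^2$, consider the equations
$$f(x)+g(x)u=0,\qquad b(x)+e^b(x)=0.\tag{8}$$
Their linearization is (2). By the implicit function theorem they have a unique small solution $s^*(e)=(x^*,u^*)$, which is $\mathcal C^1$ in $e$. It agrees with the solution of (2) for $d=e^b(0)$ up to $O(\|e\|_{\mathcal C^2}^2)$.

Let $s_t^*=s^*(e_t)$ and $r_t^*=e_t(s_t^*)+\alpha C(x_t^*)$. By (8), $r_t^*=\hat h_t(x_t^*,u)+\alpha C(x_t^*)$ for every $u$. We will propagate the bounds
$$\|e_t\|_{\mathcal C^2}\le M\epsilon,\qquad\|\dot e_t\|_{\mathcal C^2}\le\frac{M\epsilon}{\langle t\rangle^2},\qquad r_t^*\ge\frac1M\Big(\frac\epsilon{\langle t\rangle}+\epsilon^2\Big).\tag{9}$$

**Lemma 2 (Tracking).** Suppose that (9) holds on $[0,T]$, that $p_0\ge\epsilon^{-3}$ and $|x_0|\le\epsilon$, and that $\epsilon$ is small in terms of $M$. Then on $[0,T]$,
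$$|x_t-x_t^*|\lesssim_M\frac\epsilon{\langle t\rangle},\qquad|u_t-u_t^*|\lesssim_M\frac\epsilon{\langle t\rangle}\ \ (t\ge1),\qquad\int_0^{\min(1,T)}|u|\lesssim_M\epsilon .$$

*Proof.* Here all constants may depend on $M$. Let $\tilde x=x-x^*$, and work on an initial interval where $|\tilde x_t|\le\Lambda\epsilon/\langle t\rangle$. We mark dependence on $\Lambda$ by a subscript and take $\epsilon$ small in terms of $\Lambda$.

For any input $u'=O_\Lambda(\epsilon)$, the $x$-gradient of $\hat h_t(x,u')+\alpha C(x)$ is $O_\Lambda(\epsilon)$ between $x^*$ and $x$. Hence
$$\beta=B^\top\tilde x+O_\Lambda(\epsilon|\tilde x|),\qquad\hat h_t(x,u')+\alpha C(x)=r^*+O_\Lambda(\epsilon|\tilde x|).\tag{10}$$
In particular, $r^*/2\le r\le2r^*$ and $r\gtrsim_\Lambda|\beta|$. Set $\mu=pr^*$. Since $|\dot r^*|\lesssim\|\dot e_t\|_{\mathcal C^2}$, (9) gives
$$\mu\gtrsim\langle t\rangle/\epsilon,\qquad|\dot\mu|\lesssim\mu/\langle t\rangle .$$

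*The learned gain.* By (4), $|v|\gtrsim_\Lambda\min(1,\mu\nu)$. By (5), $\dot\nu\le-c|v|+O_\Lambda(\epsilon)$. As $\nu_0\lesssim\epsilon$, integration gives $\int|u|\lesssim_\Lambda\epsilon$ up to time $1$.

Let $\bar\nu=\Lambda'\epsilon/\mu$, with $\Lambda'$ large in terms of $\Lambda$. Whenever $\nu>\bar\nu$,
$$\tfrac d{dt}(\nu-\bar\nu)\le-c_\Lambda\Lambda'\epsilon+O_\Lambda(\epsilon)+O(\Lambda'\epsilon^2)\le-\nu_0 .$$
Thus $\nu\le\bar\nu+\nu_0(1-t)_+$. Consequently
$$|\beta|\lesssim\epsilon/\langle t\rangle\ \text{ for all }t,\qquad\mu|\beta|\lesssim_\Lambda\epsilon\ \text{ for }t\ge1.\tag{11}$$
The first constant does not depend on $\Lambda$, because $\bar\nu\lesssim_\Lambda\epsilon^2/\langle t\rangle$.

*The input.* Let $t\ge1$. By (11), $v^\circ=O_\Lambda(\epsilon)$, so $v=v^\circ=-p\,(\hat h_t(x,u)+\alpha C(x))\beta$. Using (10), (11) and $r^*\gtrsim\epsilon^2$, we get $v=-\mu\beta+O_\Lambda(|\tilde x|)$. The vector $\phi=u_d(x^*)-\mu\beta-u^*$ therefore satisfies
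$$u-u^*=\phi+O_\Lambda(\epsilon/\langle t\rangle).$$
Since $\dot x=g(x)(u-u^*)+O(|\tilde x|)$,
$$\dot\beta=(G+O_\Lambda(\epsilon))\phi+O_\Lambda(\epsilon/\langle t\rangle),\qquad\dot\phi=-\mu\dot\beta+O_\Lambda(\epsilon/\langle t\rangle).$$
Hence $\frac d{dt}|\phi|\le\mu\big(-c|\phi|+O_\Lambda(\epsilon/\langle t\rangle)\big)$. We have $|\phi_1|\lesssim_\Lambda\epsilon$ and $\mu\gtrsim1/\epsilon$, so a large multiple of $\epsilon/\langle t\rangle$ is a supersolution. This gives $|u-u^*|\lesssim_\Lambda\epsilon/\langle t\rangle$.

*The state.* By (10) and (11), $|(I-\Pi)\tilde x|\lesssim\epsilon/\langle t\rangle$. Since $\Pi B=0$, the component $\zeta=\Pi\tilde x$ satisfies
$$\dot\zeta=\Pi A\zeta+O(\epsilon/\langle t\rangle)+O_\Lambda(\epsilon|u-u^*|).$$
By (3) and the two input bounds, $|\zeta|\le O(\epsilon/\langle t\rangle)+O_\Lambda(\epsilon^2/\langle t\rangle)$. Thus $|\tilde x|\lesssim\epsilon/\langle t\rangle$ with a constant independent of $\Lambda$. For large $\Lambda$, continuity extends the initial interval to $[0,T]$. ∎

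We next describe the learner when the trajectory is almost constant. Give $\mathcal H$ the equivalent inner product $\langle\cdot,\Gamma_0\cdot\rangle$, and let $\varphi_s$ now denote the representers for it. Then $\|\varphi_0\|^2=\Sigma_{aa}$ and $\varphi_0^b(0)=\Sigma_{ba}$. The normal equations become
$$\Gamma_t(w_t-w_0)=-\int_0^te_0(s_\tau)\varphi_{s_\tau}d\tau,\qquad\Gamma_t=I+\int_0^t\varphi_{s_\tau}\otimes\varphi_{s_\tau}d\tau .$$

Fix $t$ and a point $s$ near $0$, and suppose that $J=\int_0^t|s_\tau-s|\,d\tau\le1$. Let $\bar\Gamma=I+t\varphi_s\otimes\varphi_s$ and $n_t=1+t\|\varphi_s\|^2\asymp\langle t\rangle$. Then $\Gamma_t=\bar\Gamma+O(J)$, $\bar\Gamma\varphi_s=n_t\varphi_s$ and $\|\Gamma_t^{-1}\|\le1$. The right side of the normal equations is $-te_0(s)\varphi_s+O(\epsilon J)$. Therefore
$$\Gamma_t^{-1}\varphi_s=\frac{\varphi_s+O(J)}{n_t},\qquad w_t-w_0=-\frac{t\,e_0(s)}{n_t}\varphi_s+O(\epsilon J).\tag{12}$$
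In particular $w_t-w_0=O(\epsilon)$, so $\bar\Gamma(w_t-w_0)=-te_0(s)\varphi_s+O(\epsilon J)$. Pairing with $\varphi_s$ gives
$$e_t(s)=\frac{e_0(s)+O(\epsilon J)}{n_t}.\tag{13}$$
The constants in (12) and (13) do not depend on $M$.

Now assume (9) on $[0,T]$, with $T\le e^{c/\epsilon}$. Then $|s_t^*-s_\tau^*|\lesssim_M\epsilon/\langle\tau\rangle$ for $\tau\le t$. Take $s=s_t^*$, or $s=s_t$ if $t\ge1$. In both cases Lemma 2 gives
$$|s|\lesssim_M\epsilon,\qquad J\lesssim_M\epsilon\log(2+t).\tag{14}$$
Both quantities are as small as we like once $c$ and $\epsilon$ are small in terms of $M$. The following bounds then hold with constants independent of $M$.

1. By (12), $\|e_t\|_{\mathcal C^2}\lesssim\epsilon$.
2. For $t\ge1$, (1), (12) and (13) at $s=s_t$ give $\|\dot e_t\|_{\mathcal C^2}\lesssim\epsilon/\langle t\rangle^2$. For $t\le1$ this follows from (1) and the first item.
3. Since $\bar e^a(0)>0$, (13) at $s=s_t^*$ gives $e_t(s_t^*)\gtrsim\epsilon/\langle t\rangle$.
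4. By (12) at $s=s_t^*$, we have $e_t^b(0)=\epsilon\big(d+O(\langle t\rangle^{-1}+|s|+J)\big)$. Hence
$$x_t^*=\epsilon\big(\xi+O(\langle t\rangle^{-1}+|s|+J+\epsilon)\big).\tag{15}$$

As $\xi\ne0$, (15) gives $C(x_t^*)\gtrsim\epsilon^2$ after a fixed time. Before that time, $\epsilon/\langle t\rangle\ge\epsilon^2$. With item 3, this shows that $r_t^*\gtrsim\epsilon/\langle t\rangle+\epsilon^2$.

So for a large fixed $M$, the bounds (9) on $[0,T]$ imply the same bounds with $M/2$. They also hold with $M/2$ at time $0$. By continuity they hold up to $e^{c/\epsilon}$. The estimate in the theorem follows from Lemma 2, (14) and (15). Decreasing $c$ gives the lower bound on $|x_t|$. ∎

### A.8 Proof of Proposition 3 and Corollary 1

Let $\varphi_0\ne0$ and $\operatorname{rank}K(0,0)\ge2$. Choose $m+1$ inputs whose vectors $y^i$ form a basis, and distinct nonzero states $x^i$ close to $0$. The vectors $K(0,x^i)y^i$ lie in the range of $K(0,0)$, and they span it by continuity.

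Any label vector $\mathbf z$ is realized by a residual $z=\sum_iz_i\chi_i(x)$. Here the $\chi_i$ are fixed bump functions with $\chi_i(x^i)=1$ and disjoint supports in $\mathcal X_0\setminus\{0\}$. Assumption 1 gives $\nabla C\ne0$ on those supports. So this residual comes from the nominal model $\tilde f=f-z\nabla C/|\nabla C|^2$, $\tilde g=g$. Taking $w_\star=0$ shows that the warm start is $O(|\mathbf z|)$-accurate.

*The proposition.* By the spanning property, some label vector $\mathbf z'$ gives $e_0^a(0)=0$ and $e_0^b(0)\ne0$, and some $\mathbf z''$ gives $e_0^a(0)=1$. Use the labels $\tau\mathbf z'+\tau'\mathbf z''$, with $\tau>0$ small and $|\tau'|\le\tau^{3/2}$. With $s^*$ as in (8),
$$e_0(s^*(e_0))=\tau'+O(\tau^2).$$
By the intermediate value theorem, this vanishes for some such $\tau'$. Also $e_0^b(0)\ne0$, so $x^*\ne0$.

Start at $x^*$. The learned gain is zero there, so (CE) returns $u_d(x^*)=u^*$. Thus $\dot x=0$ and $\eta=0$, and (1) gives $\dot w=0$. By uniqueness, the state and the model never change.

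*The corollary.* Sufficiency is Theorem 1. For necessity, choose labels with $\bar e^a(0)>0$ and $d\ne0$, and scale them by $\epsilon$. The warm start is $O(\epsilon)$-accurate. Yet for $x_0=0$ and every $p_0\ge\epsilon^{-3}$, Theorem 3 gives
$$\int_0^{e^{c/\epsilon}}|x_t|^4\,dt\gtrsim\epsilon^4e^{c/\epsilon}.$$
This is unbounded as $\epsilon\to0$, so no constants satisfy Definition 2. ∎
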